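# Interacting Snell envelopes: The exact range of uniqueness in recursive mean-field optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon optimal stopping problems, in a Brownian filtration, whose continuous reward is a Lipschitz function of the value process and of its marginal law. The existing theory requires this dependence to be a contraction. We assume instead that the slope of the effective obstacle with respect to the population lies in $[-\kappa,\gamma]$. For problems without running reward, we find all pairs $(\gamma,\kappa)$ for which the value process is unique for every choice of data. If the obstacle depends on the mean, the condition is that $\gamma<1$ and either $\kappa\le1$ or $\gamma(2e^{(\kappa-1)/2}-1)\le\kappa$. If it depends on the whole law, the condition is that $\gamma<1$ and $\kappa\le\alpha/\sin\alpha$, where $\gamma=\alpha\cot\alpha$ and $0<\alpha\le\pi/2$. Strictly below these curves, and with a Lipschitz running reward, we prove existence, uniqueness and convergence of the system of $n$ interacting Snell envelopes, under full or private information. The error is $O(n^{-1/2})$ when the interaction is through the mean.

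## 1. Introduction

Optimal stopping problems (OSPs) whose reward involves the distribution of their own value occur in life insurance, where the surrender value of a contract depends on the reserves of the whole pool [DEH]. Without running reward, the value process solves
$$
Y_t=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E\big[h(\tau,Y_\tau,\mu_\tau)1_{\{\tau<T\}}+\xi1_{\{\tau=T\}}\,\big|\,\mathcal F_t\big],\qquad \mu_s=\mathrm{Law}(Y_s).\tag{1.1}
$$
Replacing $\mu$ by the empirical measure of $n$ value processes gives a system of interacting Snell envelopes.

Let $\gamma_1,\gamma_2$ be the Lipschitz constants of $h$ in its last two arguments. Djehiche, Elie and Hamadène [DEH] solve (1.1) when $\gamma_1+\gamma_2<1$. Hu, Moreau and Wang [HMW] use the same condition for quadratic drivers and bounded data. Particle approximations are studied by Djehiche, Dumitrescu and Zeng [DDZ], under a stronger smallness condition, and by Lin and Xu [LX]. Qian [Q] replaces smallness by structural assumptions, but for a different equation, whose reflection has an additional mean-field term.

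Our starting point is the work of Djehiche and Martini [DM]. In their particle system each agent observes only its own Brownian motion. They study its limit under the condition $\gamma_1^2+\gamma_2^2<1/16$, and point out that this condition is not optimal.

Smallness conditions ignore the sign of the interaction. For an obstacle that increases with the mean, the slope $1$ is a true obstruction. For one that decreases with the mean, as when claims are paid from a common fund, it is only the method that fails. For instance, if $h=1-\kappa\,\mathbb E[Y_t]$, $\xi=0$ and $\kappa>1$, the Picard iterates started at $0$ alternate between $1$ and $0$, although $1/(1+\kappa)$ is a solution on $[0,T)$.

In this paper we determine how strong the interaction can be. We let its slope vary in $[-\kappa,\gamma]$ with the time, the sample point and the measure, and consider two cases.

* **The mean case.** The obstacle depends on $\mu$ through its mean. For $0<\gamma<1$, let $\kappa_*(\gamma)$ be the unique $\kappa>1$ such that
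$$
\gamma=\frac{\kappa}{2e^{(\kappa-1)/2}-1},\tag{1.2}
$$
and let $\kappa_*(0)=\infty$.

* **The law case.** The obstacle depends on all of $\mu$. For $0\le\gamma<1$, let
$$
\kappa_*(\gamma)=\frac{\alpha}{\sin\alpha},\qquad\text{where }\gamma=\alpha\cot\alpha,\quad 0<\alpha\le\frac\pi2 .\tag{1.3}
$$

In both cases $\kappa_*$ is continuous, strictly decreasing and larger than $1$.

Our main result, Theorem 2.3, is that (1.1) has at most one solution for all data in the class **if and only if $\gamma<1$ and $\kappa\le\kappa_*(\gamma)$**. In particular:

* An obstacle that is nonincreasing in the mean may have any Lipschitz constant.
* For obstacles that are nonincreasing in the stochastic order, the largest Wasserstein Lipschitz constant that guarantees uniqueness is $\pi/2$.

The condition $\gamma_1+\gamma_2<1$ corresponds to $\gamma=\kappa<1$.

When $\kappa<\kappa_*(\gamma)$ we also allow a Lipschitz running reward. We then prove existence and uniqueness (Theorem 2.2) and propagation of chaos for both information structures (Theorem 4.1), and we locate the limits of the optimal stopping times (Theorem 4.3). The limit of the particles is (1.1). In general it is not the time-inconsistent equation with $\mathbb E[Y_\tau]$ stated in [DM]; see Remark 4.2.

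The proofs follow the entire distribution of the difference $\Delta$ of two solutions. Backward in time, $\mathbb E(\Delta_t-c)^+$ can grow only while the obstacles may differ by at least $c$. Using all levels $c$ together leads to a differential equation that couples the quantiles $q$ and $1-q$. The curves (1.2) and (1.3) are its solvability conditions.

Two ideas are borrowed from the finite dimensional Skorokhod problem. One is to obtain Lipschitz estimates from an invariant convex set, as in Dupuis and Ishii [DI]. The other is to obtain non-uniqueness from a self-similar spiral, as in Bernard and El Kharroubi [BE]; see also [BB]. The curve (1.3) is also Hayes' stability boundary [H] for $x'(t)=\gamma x(t)-\kappa x(t-1)$, although we do not use this.

Section 2 formulates the problem and states the well-posedness results. Section 3 proves the stability estimate. Section 4 treats the particle systems, and Section 5 the critical and supercritical slopes. The appendix contains a law of large numbers. We do not consider jumps, or running rewards that depend on the martingale integrand. On the critical curves we prove uniqueness only.

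### Notation

Fix $T>0$. A *Brownian basis* is a complete probability space with the augmented filtration generated by a Brownian motion of finite dimension (possibly zero) and an independent initial random variable. On such a basis:

* $\mathcal T_t$ is the set of stopping times with values in $[t,T]$.
* $\mathcal S^2_c$ is the Banach space of continuous adapted processes with $\|Y\|^2:=\mathbb E\sup_t|Y_t|^2<\infty$.
* $\mathcal H^2$ is the space of progressive processes with $\mathbb E\int_0^Tg_t^2dt<\infty$.

We write $\mathcal P_1$ for the laws on $\mathbb R$ with a first moment, $\mathcal W_1$ for the Wasserstein distance, and $m(\mu)$ for the mean of $\mu$.

## 2. Optimal stopping of a recursive utility with one-sided slopes

Fix $\xi\in L^2(\mathcal F_T)$. For $g\in\mathcal H^2$ and $S\in\mathcal S_c^2$ set
$$
\mathrm{Sn}(g,S)_t=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\mathbb E\Big[\int_t^\tau g_s\,ds+S_\tau1_{\{\tau<T\}}+(\xi\vee S_T)1_{\{\tau=T\}}\,\Big|\,\mathcal F_t\Big].
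$$
Using $\xi\vee S_T$ in place of $\xi$ does not change the value for $t<T$, since one may stop just before $T$. It makes the value continuous at $T$ without a compatibility condition.

By [EK], $Y=\mathrm{Sn}(g,S)$ is the unique element of $\mathcal S^2_c$ such that
$$
Y\ge S,\qquad Y_T=\xi\vee S_T,\qquad dY=-g\,dt-dK+dM,\qquad\int_0^T(Y-S)\,dK=0,\tag{2.1}
$$
for a continuous square integrable martingale $M$ and a nondecreasing $K\in\mathcal S_c^2$ with $K_0=0$. The time $\inf\{t:Y_t=S_t\}\wedge T$ is optimal. Doob's inequality gives
$$
\|\mathrm{Sn}(g,S)-\mathrm{Sn}(g',S')\|\le2\Big\|\int_0^T|g-g'|\,dt\Big\|_{L^2}+2\|S-S'\|.\tag{2.2}
$$

Let $\gamma,\kappa\in[0,\infty)$ and $u(x)=\gamma x^++\kappa x^-$. For an integrable random variable $\zeta$ define
$$
U(\zeta)=u(\mathbb E\zeta)\quad\text{in the mean case},\qquad U(\zeta)=\mathbb E\,u(\zeta)\quad\text{in the law case}.
$$
The functional $U$ is sublinear, depends only on the law of $\zeta$, and satisfies $0\le U(\zeta)\le(\gamma+\kappa)\mathbb E|\zeta|$.

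Let $D(\mu,\nu)$ be the minimum of $U(\zeta-\zeta')$ over $\zeta\sim\mu$ and $\zeta'\sim\nu$. Since $2u(x)=(\gamma+\kappa)|x|+(\gamma-\kappa)x$, the monotone coupling attains this minimum. Hence $D$ satisfies the triangle inequality.

Now let the filtration be generated by a one-dimensional Brownian motion $W$.

**Assumption 2.1.** The functions $f,h:[0,T]\times\Omega\times\mathbb R\times\mathcal P_1\to\mathbb R$ satisfy the following conditions, uniformly in $(t,\omega)$.

(i) For all $(y,\mu)$, $f(\cdot,y,\mu)\in\mathcal H^2$ and $h(\cdot,y,\mu)\in\mathcal S^2_c$. Both are $L$-Lipschitz in $(y,\mu)$ for the distance $|y-y'|+\mathcal W_1(\mu,\mu')$.

(ii) There is $\gamma_1<1$ such that $h(t,y,\mu)-h(t,y',\mu)\le\gamma_1(y-y')$ whenever $y\ge y'$.

(iii) For all $y,\mu,\nu$, we have $h(t,y+D(\mu,\nu),\mu)-h(t,y,\nu)\le D(\mu,\nu)$.

Suppose that $h$ does not depend on $y$. In the mean case, (iii) says that its slopes in $m(\mu)$ lie in $[-\kappa,\gamma]$. In the law case, (iii) holds if its Lions derivative lies in $[-\kappa,\gamma]$. For $\gamma=0$ it says that $h$ is nonincreasing in the stochastic order and $\kappa$-Lipschitz. A general $h$ with Lipschitz constants $\gamma_1<1$ and $\gamma_2$ satisfies (iii) with $\gamma=\kappa=\gamma_2/(1-\gamma_1)$.

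We look for $Y\in\mathcal S^2_c$ such that
$$
Y=\mathrm{Sn}\big(f(\cdot,Y,\mu),\,h(\cdot,Y,\mu)\big),\qquad\mu_t=\mathrm{Law}(Y_t).\tag{2.3}
$$
The *effective obstacle* $H(t,\mu)$ is the unique root of $y=h(t,y,\mu)$. By (i) and (ii), $H(\cdot,\mu)\in\mathcal S^2_c$. Taking $y=H(t,\nu)$ in (iii) gives
$$
H(t,\mu)-H(t,\nu)\le D(\mu,\nu).\tag{2.4}
$$
The conditions (2.1) involve $S$ only through the sign of $Y-S$, and $y-h(t,y,\mu)$ has the sign of $y-H(t,\mu)$. We may therefore replace $h(\cdot,Y,\mu)$ by $H(\cdot,\mu)$ in (2.3).

### 2.1. Existence and uniqueness of the value process

For $\gamma<1$, call $(\gamma,\kappa)$ *subcritical*, *critical* or *supercritical* according as $\kappa$ is less than, equal to or greater than $\kappa_*(\gamma)$. The following theorems hold in each of the two cases.

**Theorem 2.2.** *If Assumption 2.1 holds with a subcritical pair $(\gamma,\kappa)$, then (2.3) has a unique solution in $\mathcal S^2_c$.*

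**Theorem 2.3.** *Let $f=0$ and $\gamma,\kappa\in[0,\infty)$. The following are equivalent.*

*(a) For all $\xi\in L^2(\mathcal F_T)$ and all $h$ satisfying Assumption 2.1, equation (2.3) has at most one solution in $\mathcal S^2_c$.*

*(b) $\gamma<1$ and $\kappa\le\kappa_*(\gamma)$.*

*If (b) fails, there is an example with two bounded solutions in which $h$ does not depend on $y$ and $\xi=h(T,\mathrm{Law}(\xi))$.*

Theorem 2.2 is proved in Section 3 and Theorem 2.3 in Section 5.

## 3. A stability estimate

### 3.1. The extremal profile

We first fix a critical pair, so that $\gamma<1<\kappa$, and define functions $G$ and $R$ on $[0,1]$.

In the law case, put
$$
G(q)=\frac{\sin\alpha q}{\sin\alpha},\qquad R(q)=\gamma G(q)+\kappa G(1-q).
$$
Since $\gamma=\kappa\cos\alpha$, we have $R(q)=\kappa\cos\alpha q=G'(q)$.

In the mean case, put $q_*=(\kappa-1)/(2\kappa)$ and
$$
G(q)=\begin{cases}(1+\gamma/\kappa)(1-e^{-\kappa q})-\gamma q,&q\le q_*,\\ 1-\gamma(1-q),&q\ge q_*,\end{cases}\qquad R(q)=\kappa\big(G(1-q)-G(q)\big).
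$$
Equation (1.2) reads $(\kappa+\gamma)e^{-\kappa q_*}=2\gamma$, which makes $G$ and $G'$ continuous at $q_*$. As $q_*<1/2$, we have $R(q)=(\kappa+\gamma)e^{-\kappa q}-\gamma=G'(q)$ on $[0,q_*]$. Also $R'\le-2\kappa\gamma<0$ on $[0,1]$.

So in both cases $G$ is concave, $G$ and $R$ are $C^1$, and
$$
G'=\max(\gamma,R),\quad G(0)=0,\quad G(1)=1,\quad G'(0)=\kappa,\quad G'(1)=\gamma,\quad R'<0\text{ on }(0,1].\tag{3.1}
$$

In this subsection we identify random variables with their laws. Put
$$
\psi_c(y)=\mathbb E(y-c)^+,\qquad\Psi^*(c)=\max_{0\le q\le1}\big(G(q)-cq\big),
$$
$$
B=\{y:\ \psi_c(y)\vee\psi_c(-y)\le\Psi^*(c)\text{ for all }c\ge\gamma\}.
$$
We have $\Psi^*(\gamma)=1-\gamma$, $\Psi^*>0$ on $[\gamma,\kappa)$, $\Psi^*(\kappa)=0$ and $\Psi^*(c)\ge(1-c)^+$. Thus $B$ contains all variables bounded by $1$, and its elements are bounded by $\kappa$. For $y\in B$ and any event $A$, the choice $c=G'(\mathbb P(A))$ gives
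$$
\mathbb E[\pm y;A]\le c\,\mathbb P(A)+\Psi^*(c)=G(\mathbb P(A)).\tag{3.2}
$$

For a uniformly bounded family $\mathcal K$, put $\Psi_{\mathcal K}(c)=\sup_{y\in\mathcal K}\psi_c(y)$. This function is convex and $1$-Lipschitz. Call $\mathcal K$ *symmetric* if $\mathcal K=-\mathcal K$. Call it *normalized* if $1$ is the least $\lambda>0$ with $\mathcal K\subset\lambda B$. Any uniformly bounded family with a nonzero element can be normalized by scaling.

**Lemma 3.1.** *Let $y\in B$, $c\ge\gamma$ and $p=\mathbb P(y>c)$.*

*(a) $U(y)\le\max\{\gamma,\ R(p)+\kappa(\Psi^*(c)-\psi_c(y))\}$.*

*(b) If $c<\kappa$ and $\psi_c(y)=\Psi^*(c)$, then $U(y)\le c$.*

*(c) $U(y)\le\kappa$, and equality implies $\mathbb Ey=-1$.*

*(d) If $\mathcal K$ is symmetric, normalized and bounded by some $\kappa'<\kappa$, then $\Psi_{\mathcal K}=\Psi^*$ at some point of $[\gamma,\kappa)$.*

*Proof.* (a) and (c). In the law case let $p_0=\mathbb P(y>0)\ge p$. By (3.2),
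$$
U(y)\le\gamma G(p_0)+\kappa G(1-p_0)=R(p_0)\le R(p)\le\kappa .
$$
If $U(y)=\kappa$, then $p_0=0$, and so $\mathbb Ey=-1$.

In the mean case (3.2) gives $|\mathbb Ey|\le1$, which proves (c) and $\gamma\mathbb Ey\le\gamma$. Part (a) follows from
$$
-\mathbb Ey=\mathbb E[-y;y\le c]-cp-\psi_c(y)\le G(1-p)-G(p)+\Psi^*(c)-\psi_c(y).
$$

(b) By (3.2), $\psi_c(y)\le G(p)-cp\le\Psi^*(c)$. So $p$ maximizes $G(q)-cq$. Since $c$ is in the range of $G'$, this forces $G'(p)=c$. Now use (a) and (3.1).

(d) Suppose not, and fix $\kappa''\in(\kappa'\vee\gamma,\kappa)$. Then $\Psi^*-\Psi_{\mathcal K}$ has a positive minimum on $[\gamma,\kappa'']$. For $\lambda<1$ close to $1$ we get $\Psi_{\mathcal K}(\lambda c)\le\lambda\Psi^*(c)$ on this interval, and $\Psi_{\mathcal K}(\lambda c)=0$ for $c>\kappa''$. Hence $\mathcal K\subset\lambda B$, a contradiction. ∎

**Lemma 3.2.** *Let $(\gamma,\kappa)$ be subcritical. There is a constant $C_*=C_*(\gamma,\kappa)\ge1$ with the following property. Let $\eta>0$, and let $\mathcal K$ be symmetric and uniformly bounded. Suppose that for each $c>\eta$ with $\Psi_{\mathcal K}(c)>0$ there is $y\in\mathcal K$ such that*
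$$
\psi_c(y)=\Psi_{\mathcal K}(c)\qquad\text{and}\qquad U(y)\ge c-\eta.\tag{3.3}
$$
*Then $\mathcal K$ is bounded by $C_*\eta$.*

*Proof.* By continuity of $\kappa_*$, there are a critical pair $(\gamma_0,\kappa_0)$ with $\gamma_0>0$ and a number $\theta\in(0,1)$ such that $\gamma\le\theta\gamma_0$ and $\kappa\le\theta\kappa_0$. Let $U_0$, $B$ and $\Psi^*$ refer to that pair, so that $U\le\theta U_0$. We may assume $\mathcal K\ne\{0\}$. After scaling $\mathcal K$ and $\eta$ together, we may also assume that $\mathcal K$ is normalized.

Suppose that $\eta<(1-\theta)\gamma_0$. By (3.3) and Lemma 3.1(c), $\Psi_{\mathcal K}$ vanishes above $\kappa':=\theta\kappa_0+\eta<\kappa_0$. So $\mathcal K$ is bounded by $\kappa'$. Lemma 3.1(d) provides $c\in[\gamma_0,\kappa_0)$ with $\Psi_{\mathcal K}(c)=\Psi^*(c)>0$. For $y$ as in (3.3), Lemma 3.1(b) gives $c-\eta\le\theta U_0(y)\le\theta c$. This contradicts $\eta<(1-\theta)\gamma_0$.

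Thus $\eta\ge(1-\theta)\gamma_0$. Since $\mathcal K$ is bounded by $\kappa_0$, we can take $C_*=\kappa_0/((1-\theta)\gamma_0)$. ∎

### 3.2. Stability of Snell envelopes

To treat the limit and the particle systems together, we work on the augmented product of two Brownian bases $\Omega^0$ and $\Omega^1$. The second factor represents the population. Let $(\mathcal G_t)$ be the filtration of $\Omega^0$, and let $\mathbb E^1$ be integration over $\Omega^1$.

For the rest of this section, $U$ and $\psi_c$ are computed with $\mathbb E^1$. Thus $U(\Delta_t)$ is continuous and $(\mathcal G_t)$-adapted for $\Delta\in\mathcal S^2_c$. By independence, $(\mathcal G_t)$-supermartingales remain supermartingales on the product, and $\mathbb E^1\mathbb E[\,\cdot\,|\mathcal F_t]=\mathbb E[\mathbb E^1(\cdot)|\mathcal G_t]$.

**Theorem 3.3.** *Let $(\gamma,\kappa)$ be subcritical and $\Delta=\mathrm{Sn}(g,S)-\mathrm{Sn}(g',S')$. Suppose that, for a nonnegative $r\in\mathcal S^2_c$,*
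$$
\begin{gathered}-U(-\Delta_t)-r_t\le S_t-S'_t\le U(\Delta_t)+r_t,\\ |g_t-g'_t|\le L\big(|\Delta_t|+\mathbb E^1|\Delta_t|\big)+r_t .\end{gathered}\tag{3.4}
$$
*Then $\|\Delta\|\le C_0\|r\|$, where $C_0$ depends only on $\gamma,\kappa,L,T$.*

*Proof.* **Step 1: the dynamics.** Multiply $\Delta_t$ and $r_t$ by $e^{Lt}$, keeping the same names. By (2.1) and (3.4),
$$
d\Delta=b\,dt-dK+dK'+dM,\qquad b\ge-L\,\mathbb E^1|\Delta|-r\quad\text{on }\{\Delta>0\},
$$
where $K,K'$ are continuous and nondecreasing and $M$ is a martingale.

When $K$ increases, the first envelope equals $S$ and the second is at least $S'$. At time $T$, their difference is at most $(S_T-S'_T)^+$. Hence
$$
\Delta_t\le U(\Delta_t)+r_t\qquad dK\text{-a.e., and at }t=T.\tag{3.5}
$$
The same statements hold for $-\Delta$, with $K$ and $K'$ exchanged.

**Step 2: normalization.** Put $N_t=\mathbb E[\sup_sr_s|\mathcal F_t]$ and $\Pi_t=(1+T-t)N_t$. Put also
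$$
\tilde\Delta=(\Delta-\Pi)^+-(-\Delta-\Pi)^+,
$$
so that $|\Delta-\tilde\Delta|\le\Pi$. Let $\eta=1/(2C_*)$, $\beta=L/\eta$ and $\varepsilon>0$. Define
$$
\Theta_t=\varepsilon+\frac{1+\gamma+\kappa}{\eta}\,\mathbb E^1\Pi_t,\qquad
\Lambda_t=\operatorname*{ess\,sup}_{t\le\tau\le T}\mathbb E\big[e^{\beta(\tau-t)}\big(\mathbb E^1|\tilde\Delta_\tau|+\Theta_\tau\big)\,\big|\,\mathcal G_t\big],
$$
where $\tau$ runs over $(\mathcal G_t)$-stopping times. Then $\Lambda\in\mathcal S^2_c$ is positive and $e^{\beta t}\Lambda_t$ is a supermartingale. Moreover,
$$
\mathbb E^1|\Delta|\le\Lambda,\qquad(\gamma+\kappa)\,\mathbb E^1\Pi\le\eta\Lambda .
$$

Let $y=\tilde\Delta/\Lambda$, so that $\mathbb E^1|y_t|\le1$. For $c>\eta$ let $X=\Delta-\Pi-c\Lambda$. Then $X^+=\Lambda(y-c)^+$, and (3.5) gives
$$
X_t\le\Lambda_t\big(U(y_t)+\eta-c\big)\qquad dK\text{-a.e., and at }t=T.\tag{3.6}
$$

Fix $t$ and let $\sigma=\inf\{s\ge t:U(y_s)\ge c-\eta\}\wedge T$. This is a $(\mathcal G_s)$-stopping time. By (3.6), $dK$ does not charge $\{X>0\}\cap[t,\sigma]$. On $\{X>0\}$, the remaining finite variation part of $dX$ is at least
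$$
\big(-L\,\mathbb E^1|\Delta|-r+N+c\beta\Lambda\big)\,ds\ge0 .
$$
By Tanaka's formula, $X^+$ is a local submartingale on $[t,\sigma]$. It belongs to $\mathcal S^2_c$, so
$$
X_t^+\le\mathbb E[X_\sigma^+|\mathcal F_t].\tag{3.7}
$$
By continuity and (3.6), either $U(y_\sigma)\ge c-\eta$ or $X^+_\sigma=0$.

**Step 3: the range of the conditional laws.** For $c>\gamma+\kappa+\eta$ the first alternative is impossible, so $X^+=0$. By symmetry, $|y|\le\gamma+\kappa+\eta$.

The laws of $y_t$ and $-y_t$ on $\Omega^1$ are therefore continuous processes in a compact metric space of laws. Let $\mathcal K$ be the smallest closed set that almost surely contains both of them for all $t$. It exists because the space has a countable base, and it is symmetric.

Fix $c>\eta$. Let $a$ be the maximum of $\psi_c$ on the compact set $\mathcal K\cap\{U\ge c-\eta\}$, with $a=0$ if this set is empty. Then $\mathbb E^1X_\sigma^+\le a\Lambda_\sigma$. Applying $\mathbb E^1$ to (3.7), we obtain
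$$
\Lambda_t\,\psi_c(y_t)\le a\,\mathbb E[\Lambda_\sigma|\mathcal G_t]\le a\Lambda_t .
$$
The same holds for $-y$, and by continuity it holds for all $t$ simultaneously. The minimality of $\mathcal K$ gives $\Psi_{\mathcal K}(c)=a$. This is the hypothesis of Lemma 3.2, so $|y|\le C_*\eta=1/2$.

**Step 4: conclusion.** Insert $|\tilde\Delta|\le\Lambda/2$ in the definition of $\Lambda$. The supermartingale property gives
$$
\Lambda_t\le\tfrac12\Lambda_t+e^{\beta T}\,\mathbb E[\sup\nolimits_s\Theta_s|\mathcal G_t].
$$
Thus $|\Delta_t|\le\Pi_t+e^{\beta T}\mathbb E[\sup_s\Theta_s|\mathcal G_t]$. Apply Doob's inequality and let $\varepsilon\to0$. ∎

### 3.3. Fixed points

**Proposition 3.4.** *Let $(\gamma,\kappa)$ be subcritical. There are $\delta,C>0$, depending only on $\gamma,\kappa,L,T$, with the following property. Let $Y\mapsto(g(Y),S(Y))$ map $\mathcal S^2_c$ into $\mathcal H^2\times\mathcal S^2_c$. Suppose that the images of any $Y,Y'$ satisfy (3.4) with $Y-Y'$ in place of $\Delta$, for some nonnegative $r\in\mathcal S_c^2$ with $\|r\|\le\delta\|Y-Y'\|$. Then $\Gamma(Y)=\mathrm{Sn}(g(Y),S(Y))$ has a unique fixed point $Y^*$, and*
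$$
\|Y-Y^*\|\le C\,\|Y-\Gamma(Y)\|\qquad\text{for all }Y\in\mathcal S^2_c.\tag{3.8}
$$

*Proof.* By (2.2), $\Gamma$ is Lipschitz. Fix $\theta\in[0,1]$, and put $\Delta=\Gamma(Y)-\Gamma(Y')$ and $V=Y-Y'-\theta\Delta$. Since $U$ is nonnegative and sublinear, (3.4) holds for $\Delta$ with the error term
$$
r+(L+\gamma+\kappa)\big(|V|+\mathbb E^1|V|\big).
$$
Take $\delta=1/(2C_0)$. Theorem 3.3 gives $\|\Delta\|\le\frac12\|Y-Y'\|+C'\|V\|$. Therefore
$$
\|Y-Y'\|\le C\,\|(I-\theta\Gamma)(Y)-(I-\theta\Gamma)(Y')\|,\tag{3.9}
$$
with $C$ independent of $\theta$.

Suppose that $I-\theta\Gamma$ is onto. The equation $(I-\theta'\Gamma)(Y)=Z$ can then be written as
$$
Y=(I-\theta\Gamma)^{-1}\big(Z+(\theta'-\theta)\Gamma(Y)\big).
$$
By (3.9), the right side is a contraction when $C|\theta'-\theta|\,\mathrm{Lip}(\Gamma)<1$. Starting at $\theta=0$, we reach $\theta=1$ in finitely many steps. So $I-\Gamma$ is bijective, and (3.9) gives (3.8). ∎

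*Proof of Theorem 2.2.* Take $\Omega^0$ trivial, $g(Y)=f(\cdot,Y,\mu)$ and $S(Y)=H(\cdot,\mu)$. By (2.4) and the definition of $D$, Proposition 3.4 applies with $r=0$. ∎

With $\Omega^0$ nontrivial, the same proof covers conditional laws given a common Brownian noise.

## 4. Convergence results

In this section Assumption 2.1 holds with a subcritical pair. Let $Y$ solve (2.3), with marginal laws $\mu_t$ and with $K$ as in (2.1). Let $W^1,\dots,W^n$ be independent Brownian motions, and let $(f^i,h^i,\xi^i,Y^i,K^i)$ be the corresponding copies of $(f,h,\xi,Y,K)$.

### 4.1. Convergence of the particle systems

Write $\mu^n_t=\frac1n\sum_j\delta_{Y^{j,n}_t}$. The system with *full information* is
$$
Y^{i,n}=\mathrm{Sn}\big(f^i(\cdot,Y^{i,n},\mu^n),\,h^i(\cdot,Y^{i,n},\mu^n)\big),\qquad i=1,\dots,n,\tag{4.1}
$$
in the filtration of $(W^1,\dots,W^n)$, with terminal reward $\xi^i$.

Let $\mathbb E_i$ denote conditional expectation given $W^i$. The system with *private information* is
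$$
Y^{i,n}=\mathrm{Sn}\big(\mathbb E_i f^i(\cdot,Y^{i,n},\mu^n),\,\mathbb E_i h^i(\cdot,Y^{i,n},\mu^n)\big),\qquad i=1,\dots,n,\tag{4.2}
$$
where the $i$th envelope is taken in the filtration of $W^i$. For $f=0$ and $h=h(y,m(\mu))$, this is the system of [DM], up to our convention at $T$.

Let $d(\mu,\nu)=|m(\mu)-m(\nu)|$ if $f$ and $h$ depend on the measure only through its mean, and let $d=\mathcal W_1$ otherwise. Define the sampling error
$$
\varepsilon_n=\big\|\sup\nolimits_t d(\bar\mu^n_t,\mu_t)\big\|_{L^2},\qquad\bar\mu^n_t=\frac1n\sum_{j=1}^n\delta_{Y^j_t}.
$$
By Lemma A.1, $\varepsilon_n\to0$, and $\varepsilon_n=O(n^{-1/2})$ for the first choice of $d$.

**Theorem 4.1.** *Let Assumption 2.1 hold with a subcritical pair. There are $n_0$ and $C$, depending only on $\gamma,\kappa,\gamma_1,L,T$, such that (4.1) has a unique solution in $(\mathcal S^2_c)^n$ for all $n$, and (4.2) has one for all $n\ge n_0$. For both systems,*
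$$
\max_{1\le i\le n}\|Y^{i,n}-Y^i\|\le C\varepsilon_n .
$$

*Proof.* **Full information.** Let $\Omega^0$ carry $(W^1,\dots,W^n)$, and let $\Omega^1=\{1,\dots,n\}$ with the uniform law. An element of $\mathcal S^2_c$ is then an $n$-tuple $\mathbf V$, with $\|\mathbf V\|^2=\frac1n\sum_i\|V^i\|^2$. Its law on $\Omega^1$ is its empirical measure $\nu$.

Put $g(\mathbf V)^i=f^i(\cdot,V^i,\nu)$ and $S(\mathbf V)^i=H^i(\cdot,\nu)$. Proposition 3.4 applies with $r=0$, and gives existence and uniqueness.

By (2.1), the identity $Y^i=\mathrm{Sn}(f^i(\cdot,Y^i,\mu),H^i(\cdot,\mu))$ remains valid in the larger filtration. For $\mathbf Y=(Y^1,\dots,Y^n)$, (2.2) therefore gives $\|\mathbf Y-\Gamma(\mathbf Y)\|\le C\varepsilon_n$. Now apply (3.8). By uniqueness and symmetry, $\|Y^{i,n}-Y^i\|$ does not depend on $i$.

**Private information.** Let $\Omega^0$ be trivial, and let $\Omega^1$ be the product of $\{1,\dots,n\}$ and the Wiener space. An element $\mathbf V$ of $\mathcal S^2_c$ is an $n$-tuple of Wiener functionals. We evaluate the $i$th one at $W^i$. This gives independent processes $V^i$, with empirical measure $\nu$.

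Put $g(\mathbf V)^i=\mathbb E_if^i(\cdot,V^i,\nu)$. The function $\varphi^i(t,y,\mu)=y-h^i(t,y,\mu)$ has slopes in $[1-\gamma_1,1+L]$ with respect to $y$. Let $S(\mathbf V)^i_t$ be the zero of $s\mapsto\mathbb E_i\varphi^i(t,s,\nu_t)$. This defines an element of $\mathcal S^2_c$. By the sign argument following (2.4), the fixed points of $\Gamma$ are the solutions of (4.2).

Take $\mathbf V,\mathbf V'$, and put $\Delta=\mathbf V-\mathbf V'$ and $s'=S(\mathbf V')^i_t$. Let $\hat U_t$ be the value of $U$ at the empirical law of $\Delta^1_t,\dots,\Delta^n_t$. Then $D(\nu_t,\nu'_t)\le\hat U_t$. Assumption 2.1(iii) gives
$$
\varphi^i\big(t,s'+U(\Delta_t),\nu_t\big)\ge\varphi^i(t,s',\nu'_t)-(1+L)\,|\hat U_t-U(\Delta_t)| .
$$
Applying $\mathbb E_i$, we find
$$
S(\mathbf V)^i_t-S(\mathbf V')^i_t\le U(\Delta_t)+\frac{1+L}{1-\gamma_1}\,\mathbb E_i|\hat U_t-U(\Delta_t)| .
$$
The corresponding lower bound follows by exchanging $\mathbf V$ and $\mathbf V'$.

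If $\chi$ is Lipschitz and $\chi(0)=0$, independence gives
$$
\mathbb E_i\Big|\frac1n\sum_j\big(\chi(\Delta^j_t)-\mathbb E\chi(\Delta^j_t)\big)\Big|\le\mathrm{Lip}(\chi)\Big(\frac{|\Delta^i_t|+\mathbb E|\Delta^i_t|}{n}+\frac{\|\Delta\|}{\sqrt n}\Big).
$$
Use this with $\chi(x)=x$ or $\chi(x)=u(\pm x)$ for the obstacles, and with $\chi(x)=|x|$ for the running rewards. We obtain (3.4) with $\|r\|\le Cn^{-1/2}\|\Delta\|$. So Proposition 3.4 applies for $n\ge n_0$.

Finally, $g(\mathbf Y)^i$ and $S(\mathbf Y)^i$ differ from $f^i(\cdot,Y^i,\mu)$ and $H^i(\cdot,\mu)$ by at most $C\,\mathbb E_i\sup_td(\bar\mu^n_t,\mu_t)$. Hence $\|\mathbf Y-\Gamma(\mathbf Y)\|\le C\varepsilon_n$, and we conclude as before. ∎

**Remark 4.2.** The limit equation in [DM] contains $\mathbb E[Y_\tau]$ where (2.3) contains $m(\mu_\tau)$. That identification of the limit cannot hold in general.

Take $f=0$, $\xi=0$ and $h=1-\kappa\,m(\mu)$, with $\kappa>0$ as small as desired. The constant $1/(1+\kappa)$ solves (2.3), (4.1) and (4.2). Suppose that $\tilde Y$ is an integrable solution of the equation with $\mathbb E[\tilde Y_\tau]$, so that $\tilde Y_T=0$. Fix $0<t<T$ and $A\in\mathcal F_t$. Stopping at $t$ on $A$ and at $T$ elsewhere gives $\tilde Y_t\ge1-\kappa\,\mathbb E[\tilde Y_t;A]$ on $A$. Partitioning $\Omega$ into sets of small probability yields $\tilde Y_t\ge1>1/(1+\kappa)$.

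### 4.2. Convergence of the optimal stopping times

For either system, let $\tau^{i,n}$ be the first time at which $Y^{i,n}$ equals its obstacle, capped at $T$. It is optimal for agent $i$. Put $Z^i_t=Y^i_t-h^i(t,Y^i_t,\mu_t)$ and
$$
\underline\tau^i=\inf\{t:Z^i_t=0\}\wedge T,\qquad\overline\tau^i=\inf\{t:K^i_t>0\}\wedge T .
$$
Let $J^i(\tau)$ be the expected reward of $\tau$ in the $i$th copy of (2.3). By (2.1),
$$
Y^i_0-J^i(\tau)=\mathbb E\big[K^i_\tau+Z^i_\tau1_{\{\tau<T\}}\big].\tag{4.3}
$$
So $\underline\tau^i$ and $\overline\tau^i$ are the smallest and the largest optimal stopping times of the limit problem.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, $J^i(\tau^{i,n})\ge Y_0-C\varepsilon_n$. For every $i$ and every $\epsilon>0$,*
$$
\lim_{n\to\infty}\mathbb P\big(\underline\tau^i-\epsilon\le\tau^{i,n}\le\overline\tau^i+\epsilon\big)=1 .
$$
*In particular, if the limit problem has a unique optimal stopping time, then $\tau^{i,n}$ converges to it in probability.*

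*Proof.* By Theorem 4.1 and the Lipschitz property, the expected reward of any admissible stopping time for agent $i$ differs from $J^i$ by at most $C\varepsilon_n$. Also $|Y^{i,n}_0-Y_0|\le C\varepsilon_n$. This proves the first claim.

By (4.3), $K^i_{\tau^{i,n}}+Z^i_{\tau^{i,n}}1_{\{\tau^{i,n}<T\}}$ tends to $0$ in probability. On $\{\tau^{i,n}>\overline\tau^i+\epsilon\}$ it is at least $K^i_{\overline\tau^i+\epsilon}>0$. On $\{\tau^{i,n}<\underline\tau^i-\epsilon\}$ it is at least $\min_{t\le\underline\tau^i-\epsilon}Z^i_t>0$. These lower bounds do not depend on $n$, so both events have vanishing probability. ∎

## 5. Critical and supercritical slopes

We now prove Theorem 2.3, so $f=0$. Subcritical pairs are covered by Theorem 2.2. If $\gamma\ge1$, take $\xi=0$ and $h=m(\mu)$. Then $Y_t=c(T-t)$ is a solution for every $c\ge0$. The critical and supercritical pairs remain.

### 5.1. Uniqueness on the critical curves

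Let $(\gamma,\kappa)$ be critical, and suppose that the difference $\Delta$ of two solutions is nonzero. We show that $\mathbb E\Delta_t$ would oscillate infinitely often with a fixed amplitude.

The inequality (3.5) holds with $r=0$. So for $c>0$, Tanaka's formula shows that $(\Delta-c)^+$ is a submartingale on every time interval on which $U(\Delta_s)<c$. It vanishes at $T$ if $U(\Delta_T)<c$. Put
$$
\Psi_t(c)=\max_{t\le s\le T}\psi_c(\Delta_s).
$$
Start at a maximizing time and move forward until $U(\Delta_s)\ge c$. This shows that
$$
c>0,\ \Psi_t(c)>0\quad\Longrightarrow\quad\psi_c(\Delta_s)=\Psi_t(c)\ \text{ and }\ U(\Delta_s)\ge c\ \text{ for some }s\in[t,T].\tag{5.1}
$$
The same holds for $-\Delta$. In particular, $|\Delta|\le\kappa':=\max_s\,U(\Delta_s)\vee U(-\Delta_s)$. These properties are preserved by scaling, so we may assume that $\{\pm\Delta_s:0\le s\le T\}$ is normalized.

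Call $y\in B$ *tight* if $\psi_c(y)=\Psi^*(c)$ for some $c\in[\gamma,\kappa)$. If $\mathbb Ey=1$, then $y$ is tight, because $\psi_\gamma(y)\ge1-\gamma=\Psi^*(\gamma)$.

Some $\pm\Delta_t$ is tight. This follows from Lemma 3.1(c) if $\kappa'=\kappa$, and from Lemma 3.1(d) if $\kappa'<\kappa$.

**Lemma 5.1.** *If $\Delta_t$ is tight, then $\mathbb E\Delta_s=-1$ for some $s\ge t$. The same holds for $-\Delta$.*

*Proof.* The function $w=\Psi^*-\Psi_t$ is Lipschitz and nonnegative on $[\gamma,\kappa]$, and it has a zero in $[\gamma,\kappa)$. Let $c_1$ be any such zero. Choose $c_2\in(c_1,\kappa)$ such that $\Psi_t>0$ on $[c_1,c_2]$.

Let $c\in(c_1,c_2)$ be a point of differentiability of $\Psi_t$. Take $s$ from (5.1) and put $p=\mathbb P(\Delta_s>c)$. The convex function $c'\mapsto\psi_{c'}(\Delta_s)$ touches $\Psi_t$ from below at $c$, so $\Psi_t'(c)=-p$. Since $\gamma<c<\kappa$, we also have $(\Psi^*)'(c)=-p^*$, where $R(p^*)=c$.

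As $U(\Delta_s)\ge c>\gamma$, Lemma 3.1(a) gives
$$
R(p^*)-R(p)\le\kappa\,w(c).
$$
Now $p^*\ge R^{-1}(c_2)>0$, and $R'$ is bounded above by a negative constant on $[R^{-1}(c_2),1]$. Therefore $w'(c)=p-p^*\le Cw(c)$ for almost every $c\in(c_1,c_2)$. By Gronwall's lemma, $w=0$ on $[c_1,c_2]$.

The zero set of $w$ is closed, so it follows that $w$ has zeros arbitrarily close to $\kappa$ from below. At these points $\Psi_t=\Psi^*>0$. By (5.1), $\max_{s\ge t}U(\Delta_s)\ge\kappa$, and Lemma 3.1(c) completes the proof. ∎

If $\mathbb E\Delta_s=-1$, then $-\Delta_s$ is tight, and the lemma applies again. We obtain a nondecreasing sequence of times in $[0,T]$ along which $\mathbb E\Delta$ alternates between $-1$ and $1$. This contradicts the continuity of $s\mapsto\mathbb E\Delta_s$, and uniqueness follows.

### 5.2. Non-uniqueness beyond the critical curves

Let $(\gamma,\kappa)$ be supercritical. Regard $x\in\mathbb R^n$ as a random variable under the uniform law on $\{1,\dots,n\}$.

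Call a continuous path $x$ of bounded variation in $\mathbb R^n$ *admissible* if each coordinate $x_i$ increases only while $x_i\le U(x)$, and decreases only while $-x_i\le U(-x)$. Moving a coordinate towards $0$ is always admissible. Admissibility is preserved by permuting the coordinates, by multiplying the path by a real number, and by increasing $\gamma$ or $\kappa$.

**Lemma 5.2.** *There are $n$, a nonzero $v\in\mathbb R^n$, a permutation matrix $P$ and a number $\rho>1$ such that an admissible path leads from $v$ to $-\rho Pv$.*

*Proof.* **The law case.** Choose a critical pair $(\gamma_0,\kappa_0)$ and $\lambda>1$ with $\gamma\ge\lambda\gamma_0$ and $\kappa\ge\lambda\kappa_0$. Let $G$ be the profile of that pair. Take $n=N+1$ so large that $\rho:=\lambda N/n>1$. Put
$$
v_l=N\Big(G\big(\tfrac lN\big)-G\big(\tfrac{l-1}N\big)\Big)\quad(l\le N),\qquad v_n=0 .
$$
Start from $-v$. For $l=1,\dots,n$ in turn, raise coordinate $n+1-l$ to $\rho v_l$.

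Let $l\le N$ and $q=(l-1)/N$. During the $l$th move, the other coordinates alone give
$$
U(x)\ge\frac1n\Big(\gamma\sum_{k<l}v_k+\kappa\sum_{k\le n-l}v_k\Big)=\frac Nn\big(\gamma G(q)+\kappa G(1-q)\big)\ge\rho\,G'(q)\ge\rho v_l .
$$
The last move ends at $0$. So the path is admissible, and its negative has the required form.

**The mean case.** Here $\gamma>0$. Put $q_*=(\kappa-1)/(2\kappa)<1/2$ and
$$
z_*=(1+\gamma/\kappa)e^{-\kappa q_*}-\gamma/\kappa .
$$
We have $z_*=\gamma/\kappa$ at criticality and $z_*<\gamma/\kappa$ beyond it. After decreasing $\kappa$ towards $\kappa_*(\gamma)$, we may assume that
$$
0<z_*<\gamma/\kappa=\gamma(1-2q_*).
$$

Let $j=\lfloor nq_*\rfloor$, $q=j/n$ and $z_l=(1+\gamma/\kappa)(1+\kappa/n)^{-l}-\gamma/\kappa$. Then
$$
z_0=1,\qquad z_l=z_{l-1}-(\gamma+\kappa z_l)/n,
$$
and $z_j\to z_*$ as $n\to\infty$. Fix $n$ such that $0<z_j<\gamma(1-2q)$.

Let $v=(\kappa z_1,\dots,\kappa z_j,0,\dots,0)$. By the recursion, its mean is $\bar v=1-z_j-\gamma q$. Hence
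$$
\rho:=\frac{\bar v}{1-\gamma(1-q)}>1 .
$$
Starting from $v$, make three moves.

1. Raise the last $n-j$ coordinates together from $0$ to $\gamma\rho$. This is admissible because $s\le\gamma(\bar v+(1-q)s)$ for $s\le\gamma\rho$. The mean is now $\rho$.
2. For $l=1,\dots,j$ in turn, lower coordinate $j+l$ from $\gamma\rho$ to $-\rho\kappa z_l$. The mean falls from $\rho z_{l-1}$ to $\rho z_l>0$. So $U(-x)\ge\rho\kappa z_l\ge-x_{j+l}$ throughout.
3. Lower all positive coordinates to $0$.

The path ends at a permutation of $-\rho v$. ∎

Let $A=-\rho P$. For $k\ge1$, run the image of this path under $A^{-k}$ during $[2^{-k},2^{-k+1}]$. The pieces join continuously, and their sizes and variations decrease geometrically. We obtain an admissible path $x$ on $[0,1]$ with $x(0)=0$ and $x(1)=v\ne0$.

Write $x_i=a_i-a'_i$, where $a_i$ and $a'_i$ are the positive and negative variations of $x_i$. Let $C$ be larger than all $a_i(1)$ and $a'_i(1)$. Let $I$ be a function of $W_{T/2}$ that is uniform on $\{1,\dots,n\}$. For $t\ge T/2$, put $s=2(T-t)/T$ and
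$$
\xi=CI,\qquad Y_t=CI+a_I(s),\qquad Y'_t=CI+a'_I(s).
$$
Extend $Y$ and $Y'$ to $[0,T/2]$ as martingales. They are distinct, bounded and continuous. Let $\mu_t$ and $\mu'_t$ be their marginal laws, and define
$$
h(t,\mu)=\min\big\{Y_t+D(\mu,\mu_t),\ Y'_t+D(\mu,\mu'_t)\big\}.
$$
The triangle inequality for $D$ shows that $h$ satisfies Assumption 2.1. Moreover $h(T,\mathrm{Law}(\xi))=\xi$, and $h(t,\mu_t)\le Y_t$ for all $t$.

For $t\ge T/2$, both $Y_t$ and $Y'_t$ are increasing functions of $I$. Hence $D(\mu_t,\mu'_t)=U(x(s))$, and $h(t,\mu_t)=Y_t$ whenever $x_I(s)\le U(x(s))$. By admissibility, the finite variation part of $Y$ moves only at such times.

Thus $Y$ satisfies (2.1) with $S=h(\cdot,\mu)$, and so it solves (2.3). The same argument applies to $Y'$, using $D(\mu'_t,\mu_t)=U(-x(s))$. This completes the proof of Theorem 2.3. ∎

## Appendix

**Lemma A.1.** *In the setting of Section 4, $\sup_t\mathcal W_1(\bar\mu^n_t,\mu_t)\to0$ in $L^2$, and*
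$$
\mathbb E\sup_t|m(\bar\mu^n_t)-m(\mu_t)|^2=O(1/n).
$$

*Proof.* The first supremum is at most the Wasserstein distance, on $C([0,T];\mathbb R)$, between the empirical law of the paths $Y^j$ and the law of $Y$. That distance tends to $0$ almost surely. Its square is at most $\frac2n\sum_j\sup_t|Y^j_t|^2+2\|Y\|^2$, which is uniformly integrable. This proves the first claim.

For the second, use (2.1) to write $Y=Y_0+M+A-A'$, where $M$ is a square integrable martingale and $A,A'\in\mathcal S^2_c$ are nondecreasing, all starting at $0$. Doob's inequality handles $M$.

The family $\{A_t\}_{t\le T}$ is totally ordered. It is therefore a VC-subgraph class of index at most $2$, with envelope $A_T$, and it is pointwise separable by continuity. For such a class, [VW, Theorems 2.6.7 and 2.14.1] give
$$
\mathbb E\sup_t\Big|\frac1n\sum_{j=1}^n(A^j_t-\mathbb EA_t)\Big|^2\le\frac{C\,\mathbb EA_T^2}{n}
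$$
with a universal constant $C$. The same applies to $A'$. ∎
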